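\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,url}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exmpl}{Example}

\newcommand{\rma}{{\mathrm a}}
\newcommand{\rms}{{\mathrm s}}
\newcommand{\rmT}{{\mathrm T}}
\newcommand{\Rset}{\mathbb R}
\newcommand{\Cset}{\mathbb C}

\title{\bf\Large Infinite-Horizon Sparse Optimal Control:\\
A Short Proof of the Finite-Horizon Reduction without Costates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The sum of the input $1$-norms is minimized, under a magnitude constraint,
over the inputs that make the state of a discrete-time linear plant converge
to zero. The plant is stabilizable and has no eigenvalue on the unit circle,
and a feasible input of finite cost is assumed to exist.
Oishi, Iwata, and Nagahara proved that this problem is solved by a
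finite-horizon subproblem whose horizon exceeds an explicit number.
Their theorem is derived here from a single elementary lemma, in which the tail
of an input is deleted and its effect is reproduced at earlier times.
No optimality condition or costate is needed.
The argument also gives a slightly shorter horizon, which is the shortest
possible for some plants.

\medskip\noindent
{\bf Keywords:} sparse control, infinite horizon, anti-stable part,
exchange argument.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Penalizing the $1$-norm of a control input is a standard way to keep an actuator
at rest for long periods \cite{NQN16}.
In the infinite horizon, such a penalty may even give an optimal solution of
finite support.
A classical instance is $\ell^1$-optimal controller design \cite{DaP87}, where
duality reduces certain infinite-dimensional problems to finite linear programs.
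In \cite[Theorem~3]{AgK24}, $L^1$-optimal stabilization of a controllable
hyperbolic continuous-time system was reduced to a finite-horizon problem for
its anti-stable part.
The proof there uses the maximum principle and a uniform bound on the costates.
In \cite[Theorem~1]{OIN26}, Oishi, Iwata, and Nagahara established a reduction
of this kind in discrete time, with an explicit horizon length.
See also the report \cite{Ois}.

The proof in \cite{OIN26} rests on three lemmas.
The first characterizes finite-horizon optimality by a costate.
The second bounds that costate, deduces that optimal inputs vanish after an
explicit time, and extends the costate to longer horizons.
The third replaces an infinite input sequence by one of finite support, whose
length depends on the sequence.

This paper gives a shorter proof of the same theorem under the same assumptions,
which are recalled in Sections~\ref{sec:problem} and~\ref{sec:finite}.
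Its features are as follows.
\begin{enumerate}[(1)]
\item
One lemma takes the place of the three.
It shortens all feasible inputs with a given cost bound to a common length
without increasing their cost.
Feasibility of the subproblem, optimality in the infinite horizon, and sparsity
all follow from it.
\item
The horizon is determined by constants of the plant and a cost bound.
Unlike in \cite{OIN26}, no feasible finite horizon has to be known in advance.
For some plants the resulting horizon cannot be reduced even by one step.
\end{enumerate}

Sections~\ref{sec:problem} and~\ref{sec:finite} set up the problem and its
subproblem, and Section~\ref{sec:solution} states the lemma and proves the
theorem.
Section~\ref{sec:examples} examines tightness of the horizon and
Section~\ref{sec:concl} is a summary.
The lemma is proved in Appendix~\ref{pf:shorten}.

Two ingredients are borrowed from \cite{OIN26}.
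Its Appendix~C bounds the anti-stable state by the cost of the tail and cancels
this state by a correction on one block of time steps.
Its Appendix~B counts blocks against the cost in order to find an unsaturated
one, on which the costate is then bounded.
The step added here is to \emph{share the correction among all the blocks in
proportion to the room left in each}.
The tail then need not be small, and this makes the costate unnecessary.

As for notation, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the usual vector norms,
and $\|\cdot\|_1$ of a matrix is the induced norm.
The \emph{cost} of a finite or infinite input sequence $u$ is
$J(u)=\sum_k\|u(k)\|_1$.

\section{Infinite-Horizon Problem}
\label{sec:problem}
Let $A\in\Rset^{n\times n}$ and $B\in\Rset^{n\times m}$ form a stabilizable pair,
and let $A$ have no eigenvalue on the unit circle.
For $\xi\in\Rset^n$ and $\alpha\geq 1$, the problem of \cite{OIN26} is
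\begin{alignat*}{2}
P:\ \ &\text{minimize}\ \ &&J(u)\\
&\text{subject to}\ \ &&x(k+1)=Ax(k)+Bu(k),\quad
\|u(k)\|_\infty\leq\alpha^k\quad(k=0,1,\ldots),\\
&&&x(0)=\xi,\quad x(k)\rightarrow 0\ \ (k\rightarrow\infty).
\end{alignat*}
As in that paper, $A$ is supposed to have an eigenvalue outside the unit circle,
since otherwise $u=0$ solves $P$.

\section{Subproblem and Its Constants}
\label{sec:finite}
Choose coordinates $x=T(x_\rms^\rmT\ \ x_\rma^\rmT)^\rmT$ in which
\[
T^{-1}AT=\begin{pmatrix}A_\rms&O\\O&A_\rma\end{pmatrix},\qquad
T^{-1}B=\begin{pmatrix}B_\rms\\B_\rma\end{pmatrix},\qquad
\rho:=\|A_\rma^{-1}\|_1<1,
\]
and the eigenvalues of the (possibly empty) block $A_\rms$ lie inside the unit
circle. Remark~\ref{rem:complex} comments on this choice.
Let $n_\rma$ be the dimension of the anti-stable state $x_\rma$.
The subproblem with horizon length $N$ is
\begin{alignat*}{2}
F(N):\ \ &\text{minimize}\ \ &&J(u)\\
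&\text{subject to}\ \ &&x_\rma(k+1)=A_\rma x_\rma(k)+B_\rma u(k),\quad
\|u(k)\|_\infty\leq\alpha^k\quad(0\leq k<N),\\
&&&x_\rma(0)=(O\ \ I)T^{-1}\xi,\quad x_\rma(N)=0.
\end{alignat*}
The \emph{zero extension} of a finite input is obtained by appending zeros.
It turns a feasible input of $F(N)$ into a feasible input of any longer
subproblem, or of $P$, at the same cost.
Indeed, $x_\rma$ stays at zero from time $N$ on, while $x_\rms$ decays by itself.

We use the constants of \cite{OIN26}.
By stabilizability, the matrix
$W=(B_\rma\ \ A_\rma B_\rma\ \ \cdots\ \ A_\rma^{n_\rma-1}B_\rma)$ has full row
rank.
We can therefore fix a number $g>0$, and then an integer $k_1\geq 0$, such that
\[
\|p^\rmT W\|_\infty\geq g\|p\|_\infty\ \ \text{for all $p$},\qquad
\theta:=\rho^{k_1+1}\|B_\rma\|_1/g<1.
\]
When some $F(\overline{N})$ has a feasible input, say of cost $V$,
the \emph{zero-input time} of \cite{OIN26} is defined as
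\begin{equation}
K=k_0+k_1\quad\text{with any integer }
k_0\geq\max\bigl\{\overline{N},\ (\lceil V\rceil+1)n_\rma\bigr\}.
\label{eq:K}
\end{equation}

The number $g$ will be used in the following form:
\begin{equation}
\text{every $z\in\Rset^{n_\rma}$ equals $W\delta$ for some real $\delta$ with }
\|\delta\|_1\leq\|z\|_1/g.
\label{eq:g}
\end{equation}
To see this, consider the compact convex set
$C=\{W\delta:\|\delta\|_1\leq\|z\|_1/g\}$.
For every $p$ we have
$\max_{y\in C}p^\rmT y=\|p^\rmT W\|_\infty\|z\|_1/g
\geq\|p\|_\infty\|z\|_1\geq p^\rmT z$.
No hyperplane strictly separates $z$ from $C$, and so $z\in C$.

\begin{rem}
\label{rem:complex}
The inequality $\rho<1$ is achieved by triangularizing $A_\rma^{-1}$ and scaling
down its off-diagonal entries \cite[Lemma~5.6.10]{HoJ85}.
This may give a complex $T$, which is allowed.
In that case, read $\Rset^{n_\rma}$ in \eqref{eq:g} as the real vector space
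$E=(O\ \ I)T^{-1}\Rset^n$.
It contains the anti-stable states and the columns of $W$, and $A_\rma E=E$.
A real basis of $E$ is a complex basis of $\Cset^{n_\rma}$, so every real linear
functional on $E$ has the form $y\mapsto p^\rmT y$ with $p\in\Cset^{n_\rma}$.
The proof of \eqref{eq:g} applies with these $p$, and nothing else changes.
\end{rem}

\section{Reduction to the Finite Horizon}
\label{sec:solution}
The next lemma says that the tail of an input can be traded for a cheaper
modification of its head.

\begin{lem}
\label{lem:shorten}
Let $M$ be a positive integer and put $L=Mn_\rma+k_1$.
If $u$ is feasible in $P$ and $J(u)\leq M$, then $F(L)$ has a feasible input $v$
with
\[
J(v)\leq J(u)-(1-\theta)\tau,\qquad\text{where }\
\tau=\sum_{k=L}^\infty\|u(k)\|_1.
\]
\end{lem}

\begin{proof}
The construction of $v$ is in Appendix~\ref{pf:shorten}.
\end{proof}

Because $L$ is the same for all these inputs, the theorem follows directly.
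Its part~(b) contains Theorem~1 of \cite{OIN26}.

\begin{thm}
\label{thm:main}
In the setting of Sections~\ref{sec:problem} and~\ref{sec:finite},
assume that $P$ has a feasible input of finite cost.
\begin{enumerate}[\upshape(a)]
\item
Let $M$ be a positive integer no smaller than the cost of some feasible input of
$P$, and put $L=Mn_\rma+k_1$.
For every $N\geq L$, the subproblem $F(N)$ has an optimal input, and the zero
extension of each of its optimal inputs is optimal in $P$.
Moreover, every optimal input of $P$ vanishes at all $k\geq L$.
\item
The zero-input time $K$ can be defined, and for every choice of it in
\eqref{eq:K} the conclusions of {\upshape(a)} hold with $K$ in place of $L$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) By Lemma~\ref{lem:shorten}, $F(L)$ is feasible, and hence so is $F(N)$.
The feasible inputs of $F(N)$ form a compact set, so an optimal one exists.
Let $u^*$ be any optimal input of $F(N)$.
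For each feasible input $u$ of $P$ with $J(u)\leq M$, the lemma gives
$J(u^*)\leq J(v)\leq J(u)$.
At least one such $u$ exists, so $J(u^*)\leq M$, and inputs of cost above $M$
cannot do better either.
Thus the zero extension of $u^*$ is optimal in $P$.
If $u$ is itself optimal in $P$, then $J(u)\leq M$ and $J(u)\leq J(v)$,
which forces $\tau=0$.

(b) Since $F(L)$ is feasible, $K$ can be defined.
For any data in \eqref{eq:K}, zero extension gives a feasible input of $P$ with
cost $V$.
Apply (a) with $M=\lceil V\rceil+1$, for which $L\leq K$.
\end{proof}

When $V>0$, one can also take $M=\lceil V\rceil$, which gives $L\leq K-n_\rma$.

\section{Examples}
\label{sec:examples}
The horizon $L$ is the shortest possible in both examples below.

\begin{exmpl}
In Example~1 of \cite{OIN26}, one has $n_\rma=m=1$ and $\alpha=1$.
The reported values $V=35.7$ and $K=37$ mean that $k_1=0$, and the theorem there
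applies to $N\geq 38$.
Theorem~\ref{thm:main} with $M=36$ applies to $N\geq 36$.
No shorter horizon is feasible, because the reported optimal cost is $35.7$ and
each step costs at most one.
\end{exmpl}

\begin{exmpl}
Let $n$ and $M$ be any positive integers, and let $S$ permute the standard basis
$e_1,\ldots,e_n$ cyclically, with $Se_i=e_{i+1}$ for $i<n$.
Take
\[
A=2S,\quad B=e_1,\quad \alpha=1,\quad T=I,\quad
\xi=-\sum_{j=1}^M2^{-jn}e_1.
\]
Then $n_\rma=n$, $\rho=1/2$, and $W=\mathrm{diag}(1,2,\ldots,2^{n-1})$,
so we may choose $g=1$ and $k_1=0$.
The condition $x(N)=0$ reads $\sum_{k<N}(2S)^{-k-1}e_1u(k)=-\xi$.
For $N=Mn$, it is met at cost $M$ by the input that equals one at
$k=n-1,2n-1,\ldots,Mn-1$ and zero elsewhere.
For $N<Mn$, the first component of the left-hand side is at most
$\sum_{j=1}^{M-1}2^{-jn}$, so $F(N)$ is infeasible.
Hence $L=Mn$ cannot be reduced.
\end{exmpl}

\section{Conclusion}
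\label{sec:concl}
The finite-horizon reduction of \cite{OIN26} was obtained by modifying feasible
inputs directly.
The proof rests on two observations.
Anti-stability makes it cheaper to act early than late.
An input of cost at most $M$ leaves, in its first $M$ blocks, at least as much
room as it spends in its tail.

\appendix
\section{Proof of Lemma~\ref{lem:shorten}}
\label{pf:shorten}
Let $x_\rma$ be the anti-stable state produced by $u$.
From $x_\rma(k)=A_\rma^{-1}[x_\rma(k+1)-B_\rma u(k)]$ and $\rho<1$ we get
$\|x_\rma(k)\|_1-\|x_\rma(k+1)\|_1\leq\rho\|B_\rma\|_1\|u(k)\|_1$.
Since $x_\rma(k)\rightarrow 0$, summation over $k\geq L$ gives
\[
\|x_\rma(L)\|_1\leq\rho\|B_\rma\|_1\tau.
\]
If $\tau=0$, the first $L$ values of $u$ serve as $v$. Suppose $\tau>0$.

For $j=1,\ldots,M$, let $I_j$ be the block of times $(j-1)n_\rma\leq k<jn_\rma$.
Adding to $u$ an input supported on $I_j$ changes $x_\rma(L)$ by
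$A_\rma^{L-jn_\rma}W\delta$, where $\delta$ stacks the added values in reverse
order of time.
Apply \eqref{eq:g} to $z=-A_\rma^{-(L-jn_\rma)}x_\rma(L)$ and note
$L-jn_\rma\geq k_1$.
This gives an input $d_j$, supported on $I_j$, whose addition brings $x_\rma(L)$
to zero and whose cost is
\[
J(d_j)\leq\rho^{k_1}\|x_\rma(L)\|_1/g\leq\theta\tau.
\]

Let $c_j=\sum_{k\in I_j}\|u(k)\|_1$, and let $s_j=\max\{1-c_j,0\}$ be the room
left in $I_j$.
The blocks are disjoint and precede time $L$, so
$\sum_jc_j+\tau\leq J(u)\leq M$.
The total room therefore satisfies
\[
s:=\sum_{j=1}^Ms_j\geq M-\sum_{j=1}^Mc_j\geq\tau.
\]
Define
\[
v(k)=u(k)+\sum_{j=1}^M\frac{s_j}{s}\,d_j(k)\qquad(0\leq k<L).
\]
The weights $s_j/s$ are nonnegative and sum to one.
Hence $v$ brings the anti-stable state to zero at time $L$, and
$J(v)\leq J(u)-\tau+\theta\tau$.
If $k\in I_j$ and $s_j>0$, then
\[
\|v(k)\|_\infty\leq c_j+\frac{s_j}{s}\,\theta\tau\leq c_j+s_j=1\leq\alpha^k.
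\]
At every other $k<L$ we have $v(k)=u(k)$.
Thus $v$ is feasible in $F(L)$. \qed

\end{document}
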